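\documentclass[letterpaper, 10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bf Social Learning with Gaussian Uncertain Models:\\ Sharp Finite-Time Rates and an Optimal Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-Bayesian social learning with uncertain models, agents build their likelihoods from finite training data. Hare, Uribe, Kaplan, and Jadbabaie proved that, for Gaussian models, all beliefs converge to the geometric average of the agents' asymptotic uncertain likelihood ratios. In this paper, we determine the distance to this limit at finite times. Our upper and lower bounds match up to constants that do not depend on the number of agents, the network, the amounts of training data, or the dimension of the signals. The error consists of a bias, a statistical term, and a network term. The bias does not shrink as agents are added: with $R$ scalar training samples per hypothesis, the beliefs need order $R^2$ steps to settle, however large the network is. We then give a corrected rule with the same limit and the same communication. Up to constants and an exponentially small transient, it attains the local minimax error of a centralized observer. On an expander with $R^2$ agents it settles in $O(\log^2R)$ steps.
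\end{abstract}

\section{Introduction}

In non-Bayesian social learning, agents on a network try to identify an unknown state by repeatedly merging private signals with the beliefs of their neighbors~\cite{JMST,MTJ}. When the likelihoods are known exactly, the geometric-average rule is well understood. Explicit concentration rates are given in~\cite{SRJ,NOU,LJS}, and error probabilities are compared with those of a centralized classifier in~\cite{SCMS}. Quantitative guarantees also exist for distributed parameter inference~\cite{WU} and for agents that train a classifier and then freeze it~\cite{HBKS}.

\emph{Uncertain models} were introduced in~\cite{HUKJ-mult} for agents that have only finite training data, called prior evidence. An agent scores a hypothesis by the ratio of two predictive densities of its signals, one computed with the evidence and one without. Hare, Uribe, Kaplan, and Jadbabaie~\cite{HUKJ} developed this idea for scalar Gaussian signals. Their main theorem states that every belief converges almost surely to the geometric average of the agents' limiting ratios. The same conclusion holds for categorical models on time-varying directed graphs~\cite{UHKJ} and, in probability, for regular parametric families, including multivariate Gaussians~\cite{HUKJ-gen}.

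These theorems are asymptotic, and to our knowledge no rate is known for the distance to the limit. The rates for exact likelihoods do not transfer. The updates of an uncertain model depend on the whole past, and they tend to one. The simulations in~\cite{HUKJ} suggest that more evidence slows convergence and that more agents do not help.

In this work, we replace the convergence theorem of~\cite{HUKJ} by a two-sided finite-time estimate, valid in every dimension and for unequal amounts of evidence (Theorem~\ref{th:rate}). The main step is an expansion of the uncertain likelihood update that is uniform in the amount of evidence and has the correct dependence on the dimension. We also find the best accuracy that any procedure can have for the same limit, and give a social learning rule that attains it (Theorem~\ref{th:opt}).

Several ingredients come from earlier work. That averaging over machines reduces variance but not bias, and that debiasing helps, is known in distributed estimation~\cite{ZDW,RN}. The logarithmic part of our bias is a finite-sample counterpart of the redundancy asymptotics of Clarke and Barron~\cite{CB}. The unbiased estimator of a Gaussian log-density in our corrected rule is classical in discriminant analysis~\cite{MM}; see~\cite{CLZ,KZ} for related functionals in high dimension. Our minimax bound uses Le Cam's method and the $\chi^2$ mixture method, with rank-one perturbations in the spirit of~\cite{CM}.

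Section~\ref{sec:problem} gives the model, the two rules, and the results. Section~\ref{sec:models} studies the uncertain likelihood ratio, and Section~\ref{sec:update} its one-step update. Section~\ref{sec:proofs} proves the theorems, Section~\ref{sec:time} derives convergence times, and Section~\ref{sec:con} concludes.

\textbf{Notation:} Agents are indexed by $i,j$ and times by $t,\tau$. For a symmetric matrix, $|X|$, $\|X\|$, and $|X|_*$ are the Frobenius, operator, and nuclear norms, and $\ip XY=\tr(XY)$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm, and $\|\cdot\|_{2|\br}$ is the $L^2$ norm with the evidence held fixed. The digamma function is $\psi$. The positive constants $c,c'$, and those hidden in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on the number $K$ in Assumption~\ref{as:K}.

\section{Problem Formulation, Social Learning Rules, and Main Results}\label{sec:problem}

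\subsection{Hypotheses, signals, and prior evidence}

There are $m$ agents, a finite set of hypotheses $\Theta$, and an unknown state $\theta^*\in\Theta$. For $x\in\mathbb R^d$ put $z(x)=(1,x^\top)^\top$, with coordinates $0,\dots,d$. If $C$ is positive definite and $C_{00}=1$, exactly one Gaussian law $\N_C$ on $\mathbb R^d$ has $\E zz^\top=C$. Its density satisfies
\begin{equation}\label{eq:gauss}
\log\N_C(x)=-\tfrac d2\log2\pi-\tfrac12\log\det C-\tfrac12\big(z^\top C^{-1}z-1\big),\qquad z=z(x).
\end{equation}

Agent $i$ receives signals $\omega_{i1},\omega_{i2},\dots$ with law $P_{i\theta^*}$, where $P_{i\theta}=\N_{M_{i\theta}}$ is unknown. For each $\theta$ it holds evidence $\br_{i\theta}=(r_{ik\theta})_{k\le R_{i\theta}}$, consisting of $R_{i\theta}\ge0$ samples from $P_{i\theta}$. All samples are independent. Let $D_{i\theta}=D_{KL}(P_{i\theta^*}\|P_{i\theta})$.

The agents use the conjugate prior in which the covariance $\Sigma$ is inverse Wishart with parameters $(\nu_0,\Psi_0)$ and, given $\Sigma$, the mean is Gaussian with mean $\mu_0$ and covariance $\Sigma$. Put
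\[
G_0=\begin{pmatrix}1&\mu_0^\top\\ \mu_0&\Psi_0+\mu_0\mu_0^\top\end{pmatrix}.
\]
The model of~\cite{HUKJ} is the case $d=1$, $\nu_0=2$, $G_0=\mathrm{diag}(1,2)$. Writing $\hat P$ for predictive densities under this prior, the uncertain likelihood ratio and its asymptotic value are
\begin{equation}\label{eq:ulr}
\Lambda_{i\theta}(t)=\frac{\hat P(\omega_{i1},\dots,\omega_{it}\mid\br_{i\theta})}{\hat P(\omega_{i1},\dots,\omega_{it})},\qquad
\widetilde\Lambda_{i\theta}=\frac{\prod_kP_{i\theta^*}(r_{ik\theta})}{\hat P(\br_{i\theta})}.
\end{equation}

\subsection{Social learning rules}

The rule of~\cite{HUKJ} starts from $\mu_{i0}(\theta)=\Lambda_{i\theta}(0)=1$ and sets
\begin{equation}\label{eq:rule}
\mu_{it}(\theta)=\ell_{i\theta}(t)\prod_{j=1}^m\mu_{j,t-1}(\theta)^{[A]_{ij}},\qquad
\ell_{i\theta}(t)=\frac{\Lambda_{i\theta}(t)}{\Lambda_{i\theta}(t-1)}.
\end{equation}
Its target is $\mu_\infty(\theta)=(\prod_j\widetilde\Lambda_{j\theta})^{1/m}$.

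Our \emph{corrected rule} uses a different ratio. Let $\bar\omega_{it}$ be the mean of the first $t$ signals of agent $i$, and let $\Xi_{it}=\sum_{\tau\le t}(\omega_{i\tau}-\bar\omega_{it})(\omega_{i\tau}-\bar\omega_{it})^\top$. For $t\ge2d+8$ define
\begin{align}
\log\widehat\Lambda_{i\theta}(t)={}&-\log\hat P(\br_{i\theta})-\frac{R_{i\theta}}2\Big[d\log\pi+\log\det\Xi_{it}-\sum_{l=1}^d\psi\Big(\frac{t-l}2\Big)-\frac dt\Big]\nonumber\\
&-\frac{t-d-2}2\sum_{k}(r_{ik\theta}-\bar\omega_{it})^\top\Xi_{it}^{-1}(r_{ik\theta}-\bar\omega_{it}).\label{eq:hat}
\end{align}
Let $t^{(n)}=2^n(2d+8)$ for $n\ge0$, with the convention $\widehat\Lambda_{i\theta}(t^{(-1)})=1$. The agents run recursion~\eqref{eq:rule} with $\ell_{i\theta}(t)$ replaced by $\widehat\Lambda_{i\theta}(t^{(n)})/\widehat\Lambda_{i\theta}(t^{(n-1)})$ when $t=t^{(n)}$, and by $1$ at all other times. For $t^{(n+1)}\le t<t^{(n+2)}$, agent $i$ reports as $\widehat\mu_{it}(\theta)$ the value it held at time $t^{(n+1)}-1$. Each agent still sends one number per hypothesis and step, and needs no global knowledge of the network.

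\begin{assumption}\label{as:graph}
The matrix $A$ is doubly stochastic, has a positive diagonal, and its graph is strongly connected.
\end{assumption}

This is the network assumption of~\cite{HUKJ}. Let $J$ be the matrix with all entries $1/m$, and define
\[
W_k=A^k-J,\qquad w_k=\max_j\sum_i|[W_k]_{ij}|,\qquad T=\min\{k\ge1:w_k\le\tfrac12\},\qquad g_{ij}=\sum_{k\ge0}[W_k]_{ij}^2 .
\]
Thus $T$ is the mixing time of the network.

\begin{assumption}\label{as:K}
For some $K\ge2$ we have $d\le\nu_0\le Kd$ and, for all $i$ and $\theta$,
\[
K^{-1}M_{i\theta^*}\preceq M_{i\theta}\preceq KM_{i\theta^*},\qquad K^{-1}M_{i\theta^*}\preceq G_0\preceq Kd\,M_{i\theta^*}.
\]
\end{assumption}

Every instance of the model in~\cite{HUKJ} satisfies Assumption~\ref{as:K} for some $K$. The assumption only names the quantity on which our constants depend.

\subsection{Main results}

We measure the error of rule~\eqref{eq:rule} by
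\[
\Err_\theta(t)=\frac1m\sum_{i=1}^m\big\|\log\mu_{it}(\theta)-\log\mu_\infty(\theta)\big\|_2 ,
\]
where the expectation is over signals and evidence. Define
\begin{align*}
B^0_\theta(t)&=\frac1m\sum_jd^2\log\Big(1+\frac{R_{j\theta}}t\Big),&
B_\theta(t)&=B^0_\theta(t)+\frac1m\sum_j\frac{R_{j\theta}^2D_{j\theta}}{R_{j\theta}+t},\\
s_{j\theta}(t)&=\frac{R_{j\theta}^2D_{j\theta}}{(R_{j\theta}+t)^2}+\frac{d^2R_{j\theta}}{t(R_{j\theta}+t)},&
H_\theta(t)&=\frac1m\sum_i\Big(\sum_jg_{ij}\,s_{j\theta}(t)\Big)^{1/2},
\end{align*}
and
\[
\Phi_\theta(t)=B_\theta(t)+\sqrt{B_\theta(t)/m}+H_\theta(t).
\]

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{as:graph} and~\ref{as:K} hold. Then $\mu_{it}(\theta)\to\mu_\infty(\theta)$ almost surely. Moreover, there is $c_0$, depending only on $K$, such that for every $t\ge t_0:=c_0(d+T\log2T)$:
\begin{enumerate}
\item[(a)] $\Err_\theta(t)\lesssim\Phi_\theta(t)\lesssim\Err_\theta(t)+B^0_\theta(t)$ for every $\theta$.
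\item[(b)] $\Err_\theta(t)\asymp\Phi_\theta(t)$ if $\theta=\theta^*$, and also if $B_\theta(t)\ge c_0B_\theta^0(t)$.
\item[(c)] If $R_{j\theta}\le KR_{j\theta^*}$ for all $j$ and $\theta$, then $\max_\theta\Err_\theta(t)\asymp\max_\theta\Phi_\theta(t)$.
\end{enumerate}
\end{theorem}

No relation between $t$ and the $R_{j\theta}$ is required. The term $B_\theta$ is a bias; it is an average over the agents, so adding agents does not reduce it. The term $\sqrt{B_\theta/m}$ is statistical noise, and $H_\theta$ comes from recent updates that have not yet spread through the network. The term $B_\theta^0$ appears in (a) because the two parts of the bias can have opposite signs.

The next theorem shows that the first and third terms can be removed. It holds for arbitrary values of the evidence, and its constants are absolute. Put
\[
S_{j\theta}=M_{j\theta^*}^{-1/2}\sum_k\big(z(r_{jk\theta})z(r_{jk\theta})^\top-M_{j\theta^*}\big)M_{j\theta^*}^{-1/2},\qquad
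\sigma_\theta(t)^2=\frac1{m^2}\sum_j\Big(\frac{|S_{j\theta}|^2}t+\frac{d^2R_{j\theta}^2}{t^2}\Big).
\]
Let $\mathcal U_t$ be the set of tuples $(P_1,\dots,P_m)$ of Gaussian laws with $D_{KL}(P_{j\theta^*}\|P_j)\le d/t$ for all $j$.

\begin{theorem}\label{th:opt}
Let Assumption~\ref{as:graph} hold, and fix $\theta$, the evidence, and $t\ge4d+16$.
\begin{enumerate}
\item[(a)] The corrected beliefs converge to $\mu_\infty(\theta)$ almost surely, and for every agent $i$,
\[
\big\|\log\widehat\mu_{it}(\theta)-\log\mu_\infty(\theta)\big\|_{2|\br}\lesssim\sigma_\theta(t)+2^{-t/(4T)}\sum_j\big(|\log\widetilde\Lambda_{j\theta}|+|S_{j\theta}|+R_{j\theta}\big).
\]
\item[(b)] Every measurable function $f$ of all the evidence and all $mt$ signals satisfies
\[
\sup_{\mathcal U_t}\big\|f-\log\mu_\infty(\theta)\big\|_{2|\br}\gtrsim\sigma_\theta(t).
\]
Here the tuple in $\mathcal U_t$ replaces $(P_{j\theta^*})_j$ both as the law of the signals and in the definition of $\mu_\infty(\theta)$. This replacement changes $\sigma_\theta(t)$ by at most a constant factor.
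\end{enumerate}
\end{theorem}

Under Assumption~\ref{as:K}, for $t\ge\max_jR_{j\theta}$ we have $\E\sigma_\theta(t)^2\asymp B_\theta(t)/m$, by~\eqref{eq:S} below. In this range, the middle term of $\Phi_\theta$ is therefore the information-theoretic limit.

\section{Gaussian Uncertain Models}\label{sec:models}

In this section and the next, we fix an agent and a hypothesis and drop their indices. An affine change of variables, applied to the data and the prior, preserves $\Lambda$, $\widetilde\Lambda$, $\widehat\Lambda$, $D$, $|S|$, and Assumption~\ref{as:K}. We may therefore take $M_{\theta^*}=I$, so that the signals are standard Gaussian. Write $M=M_\theta$ and
\[
E=M-I,\qquad Z_\tau=z(\omega_\tau)z(\omega_\tau)^\top-I,\qquad Q_k=z(r_k)z(r_k)^\top,\qquad e_t=\log\Lambda(t)-\log\widetilde\Lambda,
\]
\[
b^0(t)=d^2\log(1+R/t),\qquad b(t)=b^0(t)+\frac{R^2D}{R+t}.
\]
If $R=0$, then $\Lambda=\widetilde\Lambda=\widehat\Lambda=1$ and all the estimates are trivial. We assume $R\ge1$.

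\subsection{Uncertain likelihood ratio}

Given data $x_1,\dots,x_n$, call $C=(G_0+\sum_lz(x_l)z(x_l)^\top)/(n+1)$ their \emph{moment matrix}. We first compare the predictive density with $\N_C$.

\begin{lemma}\label{lem:pred}
Let $v=z(x)^\top C^{-1}z(x)-1\ge0$. Then
\[
\log\hat P(x\mid x_1,\dots,x_n)=\log\N_C(x)+F(n+2,v),
\]
where $F$ is a function that satisfies, for $u\ge2$ and $v\ge0$,
\begin{equation}\label{eq:F}
|\partial_vF(u,v)|\lesssim\frac{d+v}u,\qquad|\partial_uF(u,v)|\lesssim\frac{(d+v)^2}{u^2},\qquad|F(u,v)|\lesssim\frac{(d+v)^2}u.
\end{equation}
\end{lemma}

\begin{proof}
The predictive law is Student's $t$ with $\nu=\nu_0+n-d+1$ degrees of freedom, centered at the mean of $\N_C$, with scale matrix $(n+2)/\nu$ times the covariance of $\N_C$~\cite{Murphy}. Comparing its density with~\eqref{eq:gauss} and putting $a=\nu_0-1\in[d-1,Kd]$ gives
\[
F(u,v)=\log\frac{\Gamma((u+a)/2)}{\Gamma((u+a-d)/2)}-\frac d2\log\frac u2-\frac{u+a}2\log\Big(1+\frac vu\Big)+\frac v2.
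\]
Hence $\partial_vF=(v-a)/(2(u+v))$. By the mean value theorem,
\[
\partial_uF=\frac d4\Big(\psi'(\zeta)-\frac2u\Big)-\frac12\Big(\log\Big(1+\frac vu\Big)-\frac v{u+v}\Big)+\frac{av}{2u(u+v)}
\]
for some $\zeta\ge u/4$ with $|\zeta-u/2|\lesssim d$. The second bound follows from $0\le\psi'(\zeta)-1/\zeta\le1/\zeta^2$ and $0\le\log(1+y)-y/(1+y)\le y^2/2$. Since $F(u,v)\to0$ as $u\to\infty$, integration gives the third.
\end{proof}

For positive definite $C$, put $\gamma(C)=\max(\|C\|,\|C^{-1}\|)$ and
\[
\varphi(C)=\tfrac12\big(\tr C^{-1}+\log\det C-d-1\big).
\]
When $C_{00}=1$, this equals $D_{KL}(\N_I\|\N_C)$. Differentiation gives $\nabla\varphi(C)=\frac12C^{-1}(C-I)C^{-1}$ and
\[
\nabla^2\varphi(C)[X,X]=\tr(C^{-1}XC^{-1}XC^{-1})-\tfrac12\tr(C^{-1}XC^{-1}X).
\]
Therefore, on the convex set $\{C:\gamma(C)\le\gamma\}$,
\begin{equation}\label{eq:hess}
|\nabla^2\varphi(C)[X,X]|\lesssim\gamma^3|X|^2,\qquad
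\big|(\nabla^2\varphi(C_1)-\nabla^2\varphi(C_2))[X,X]\big|\lesssim\gamma^4\|C_1-C_2\|\,|X|^2.
\end{equation}
Considering one eigenvalue at a time also gives
\begin{equation}\label{eq:phi}
\gamma(C)^{-2}|C-I|^2\lesssim\varphi(C)\lesssim\gamma(C)^3|C-I|^2.
\end{equation}
In particular, $D=\varphi(M)\asymp|E|^2\lesssim d$.

We will use the following moment facts. Let $\Pi Y$ be the symmetric matrix $Y$ with its $(0,0)$ entry set to zero. A direct calculation gives
\begin{equation}\label{eq:Z}
\E Z_\tau=0,\qquad\Var\ip{Z_\tau}Y=2|\Pi Y|^2,\qquad\E|Z_\tau|^2=d^2+3d.
\end{equation}
The matrix $Q_k-M$ has the law of $LZ_1L^\top$ for some $L$ with $LL^\top=M$. Hence
\begin{equation}\label{eq:S}
\Var\ip{Q_k}Y\lesssim|Y|^2,\qquad\E|Q_k-M|^2\asymp d^2,\qquad\E|S|^2\asymp R^2D+Rd^2.
\end{equation}
Assumption~\ref{as:K} gives $|G_0-I|^2\lesssim d^3$ and $|G_0-I|_*\lesssim d^2$.

Let $X$ be a scalar or matrix polynomial of degree at most two in Gaussian variables. By hypercontractivity, $\||X|\|_p\lesssim\||X|\|_2$ for each fixed $p$. We use this and H\"older's inequality without further comment, always with $p$ bounded by an absolute constant. If $\gamma>0$ is a random variable with $\|\gamma\|_4\lesssim1$, then $\E|X|^2\le\||X|/\gamma\|_2\,\||X|\|_4\|\gamma\|_4$ shows that
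\begin{equation}\label{eq:divide}
\E\big[|X|^2/\gamma^2\big]\gtrsim\E|X|^2.
\end{equation}

\begin{lemma}\label{lem:cond}
There is an absolute integer $n_0\ge1$ with the following property. Let $C$ be the moment matrix of a fixed selection of $n$ signals and evidence points. For each fixed $p$, we have $\|\gamma(C)\|_p\lesssim d$, and $\|\gamma(C)\|_p\lesssim1$ if $n\ge n_0d$.
\end{lemma}

\begin{proof}
The vectors $z(\omega_\tau)$ are isotropic and sub-Gaussian with an absolute constant. By~\cite[Thm.~5.39]{Vershynin}, the singular values of a matrix with $n'$ such rows lie within $O(\sqrt d)+u$ of $\sqrt{n'}$, with probability at least $1-2e^{-cu^2}$. The vectors $z(r_k)$ are images of such vectors under $L$. It follows that $\|C\|$ has $L^p$ norm $O(1+d/(n+1))$.

We always have $\|C^{-1}\|\le K(n+1)$, since $G_0\succeq I/K$. One of the two groups of data has at least $n/2$ points. If $n\ge n_0d$, its Gram matrix dominates $nI/(8K)$ outside an event of probability $2e^{-cn}$. These bounds give both claims.
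\end{proof}

\subsection{Properties of the uncertain likelihood ratio}

\begin{lemma}\label{lem:lower}
We have $e_t\to0$ almost surely. There is $c_1\ge n_0$, depending only on $K$, such that for $t\ge c_1d$:
\begin{enumerate}
\item[(a)] if $D=0$, then $\E e_t\le-c\,b(t)$;
\item[(b)] $b(t)\lesssim\Var e_t+b(t)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bayes' rule gives $\Lambda(t)=\hat P(\br\mid\omega_1,\dots,\omega_t)/\hat P(\br)$. Let $C_k$ be the moment matrix of $\omega_1,\dots,\omega_t,r_1,\dots,r_{k-1}$, and let $v_k=z(r_k)^\top C_k^{-1}z(r_k)-1$. The chain rule, Lemma~\ref{lem:pred}, and~\eqref{eq:gauss} give
\begin{equation}\label{eq:dual}
e_t=\sum_{k=1}^R\Big[-\varphi(C_k)-\tfrac12\ip{Q_k-I}{C_k^{-1}-I}+F(t+k+1,v_k)\Big].
\end{equation}
As $t\to\infty$, each $C_k\to I$ almost surely, so $e_t\to0$.

(a) Here $M=I$, so the middle term in~\eqref{eq:dual} has mean zero. Fix $k$, and put $n=t+k-1$ and $z=z(r_k)$. We have $\E|C_k-I|^2\asymp d^2/n$. Thus~\eqref{eq:phi}, \eqref{eq:divide}, and Lemma~\ref{lem:cond} give $\E\varphi(C_k)\gtrsim d^2/n$.

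If $x$ has law $\N_C$, then $z(x)^\top C^{-1}z(x)-1$ is $\chi^2_d$, and so is $|z|^2-1$. By Lemma~\ref{lem:pred}, $\E F(n+2,|z|^2-1)$ is therefore minus a Kullback--Leibler divergence, and is at most zero. By~\eqref{eq:F},
\[
\E\big|F(n+2,v_k)-F(n+2,|z|^2-1)\big|\lesssim\frac dn\,\big\|z^\top(C_k^{-1}-I)z\big\|_2\lesssim\frac dn\cdot\sqrt d\cdot\frac d{\sqrt n}.
\]
The last step uses~\eqref{eq:Z} and $|\tr Y|\le\sqrt{d+1}\,|Y|$. For large $c_1$, the $k$th summand thus has mean at most $-cd^2/n$. Summing over $k$ proves (a).

(b) If $R>t$, then $b(t)\ge\log2$ and the claim is trivial. Let $R\le t$, so that $b(t)\asymp(d^2R+R^2D)/t$. With $X_k=C_k-I$, we have
\[
C_k^{-1}-I=-X_k+X_kC_k^{-1}X_k,\qquad\||X_k|\|_p^2\lesssim\frac{d^2}t+\frac{k^2D}{t^2}.
\]
For fixed $Y\succeq0$, \eqref{eq:S} gives $\|\ip{Q_k-I}Y\|_2\lesssim\tr Y$. Apply this conditionally to $Y=X_kC_k^{-1}X_k$, and use~\eqref{eq:F} and~\eqref{eq:phi}. The $k$th summand of~\eqref{eq:dual} then differs from $\frac12\ip{Q_k-I}{X_k}$ by $O(d^2/t+k^2D/t^2)$ in $L^2$. These errors sum to $O(b(t))$.

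Now $X_k$ equals $(t+k)^{-1}\sum_{\tau\le t}Z_\tau$ plus a function of the evidence. So, up to a function of the evidence and an $L^2$ error $O(b(t))$, the variable $e_t$ equals
\[
\frac12\Big\langle\sum_{\tau\le t}Z_\tau,\;Y_0\Big\rangle,\qquad Y_0=\sum_{k=1}^R\frac{Q_k-I}{t+k}.
\]
Since $\Pi Y_0=Y_0$, its variance given the evidence is $t|Y_0|^2/2$. By~\eqref{eq:S}, $t\,\E|Y_0|^2\asymp b(t)$. Hence $\sqrt{\Var e_t}\ge c\sqrt{b(t)}-c'b(t)$.
\end{proof}

The corrected ratio has no bias, and its variance can be bounded for any evidence.

\begin{lemma}\label{lem:unbiased}
Fix the evidence and let $t\ge2d+8$. Then $\log\widehat\Lambda(t)$ has mean $\log\widetilde\Lambda$ and variance at most an absolute constant times $|S|^2/t+d^2R^2/t^2$.
\end{lemma}

\begin{proof}
The matrix $\Xi=\Xi_t$ is Wishart with $t-1$ degrees of freedom and is independent of $\bar\omega=\bar\omega_t$. Put $n=t-d-2$ and $P=n\Xi^{-1}$, and note that $n-2\ge t/2$. The inverse Wishart moment formulas~\cite{vonRosen} state that
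\begin{equation}\label{eq:iw}
\E P=I,\qquad\Var\ip PY=\frac{2(\tr Y)^2+2n|Y|^2}{(n+1)(n-2)}.
\end{equation}
By Bartlett's decomposition, $\log\det\Xi$ has mean $d\log2+\sum_l\psi((t-l)/2)$ and variance $\sum_l\psi'((t-l)/2)\le2d/n$. Also $\E|r_k-\bar\omega|^2=|r_k|^2+d/t$. Substitution in~\eqref{eq:hat} gives the mean.

Let $Y=\sum_k(r_k-\bar\omega)(r_k-\bar\omega)^\top-RI$. Up to a constant,
\[
-2\log\widehat\Lambda(t)=R(\log\det\Xi+\tr P)+\ip{P-I}Y+\tr Y.
\]
Tilting the law of $\Xi$ by $(\det\Xi)^u$ adds $2u$ degrees of freedom, and changes the mean of $\tr P$ to $nd/(n+2u)$. Differentiating at $u=0$ gives $\mathrm{Cov}(\log\det\Xi,\tr P)=-2d/n$. Hence
\[
\Var(\log\det\Xi+\tr P)\le\frac{2d}n-\frac{4d}n+\frac{2d(d+n)}{(n+1)(n-2)}\lesssim\frac{d^2}{t^2}.
\]
With $\bar s=\sum_kr_k$, we have $|S|^2=2|\bar s|^2+|\sum_kr_kr_k^\top-RI|^2$. Expanding $Y$ gives
\[
\E|Y|^2\lesssim|S|^2+\frac{d^2R^2}{t^2},\qquad\Var(\tr Y)=\frac{4|\bar s|^2}t+\frac{2dR^2}{t^2}.
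\]
Finally, \eqref{eq:iw} gives $\E\ip{P-I}Y^2\lesssim\E|Y|^2/t$. Adding the three contributions proves the bound.
\end{proof}

\section{Gaussian Uncertain Likelihood Update}\label{sec:update}

Let $\Delta_\tau=\log\ell(\tau)$ and $\alpha=\alpha_\tau=R/(R+\tau)$, so that
\[
s(\tau)=\alpha^2D+\alpha d^2/\tau.
\]
Let $\mathcal F_\tau$ be the $\sigma$-field generated by the evidence and the first $\tau$ signals. The following expansion is the main estimate of the paper.

\begin{lemma}\label{lem:step}
For all $\tau\ge1$ we have $\|\Delta_\tau\|_2\lesssim d^4$. For $\tau>n_0d$,
\[
\Delta_\tau=-\varphi(I+\alpha E)+\xi_\tau+\eta_\tau+\rho_\tau,
\]
where $\varphi(I+\alpha E)\asymp\alpha^2D$, the three random terms are $\mathcal F_\tau$-measurable, and
\[
\E[\xi_\tau\mid\mathcal F_{\tau-1}]=0,\quad\E\xi_\tau^2\asymp s(\tau),\qquad
\E\eta_\tau=0,\quad\E\eta_\tau^2\lesssim\frac{s(\tau)}\tau,\qquad
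\|\rho_\tau\|_2\lesssim\frac{\alpha d^2}\tau.
\]
\end{lemma}

\begin{proof}
Let $C$ be the moment matrix of the first $\tau-1$ signals, and let $C_+$ be that of these signals together with the evidence. Put
\[
V=\frac1R\sum_k(Q_k-M),\qquad U^\circ=\frac1\tau\sum_{l<\tau}Z_l,\qquad U=C-I=U^\circ+\frac{G_0-I}\tau.
\]
Then $C_+=(1-\alpha)C+\alpha(M+V)$. Let $Y=C^{-1}-C_+^{-1}$ and $z=z(\omega_\tau)$. Let $v$ and $v_+$ be the values of $v$ in Lemma~\ref{lem:pred} for $C$ and $C_+$. The update $\ell(\tau)$ is the ratio of the two predictive densities at $\omega_\tau$, so
\begin{equation}\label{eq:step}
\Delta_\tau=\tfrac12\ip{Z_\tau}Y+\big[\varphi(C)-\varphi(C_+)\big]+\big[F(\tau+R+1,v_+)-F(\tau+1,v)\big].
\end{equation}
Put $\gamma=\max(K,\gamma(C),\gamma(C_+))$. The absolute value of~\eqref{eq:step} is $O((d+\gamma|z|^2+\gamma d)^2)$. Lemma~\ref{lem:cond} therefore gives $\|\Delta_\tau\|_2\lesssim d^4$.

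Now let $\tau>n_0d$. Then $\|\gamma\|_p\lesssim1$, $\E|U|^2\asymp\E|U^\circ|^2\asymp d^2/\tau$, and $\E|V|^2\asymp d^2/R$. We treat the three terms of~\eqref{eq:step} in turn.

\emph{The martingale term.} Set $\xi_\tau=\frac12\ip{Z_\tau}Y$. Since $Y$ is $\mathcal F_{\tau-1}$-measurable, $\xi_\tau$ is a martingale difference and $\E\xi_\tau^2=\frac12\E|\Pi Y|^2$. Let $X=C_+-C=\alpha(E+V-U)$, so that $Y=C^{-1}XC_+^{-1}$ and $|Y|\le\gamma^2|X|$. Because $X_{00}=0$,
\[
|\Pi Y|\,|X|\ge\ip YX=\big|C^{-1/2}XC_+^{-1/2}\big|^2\ge\gamma^{-2}|X|^2.
\]
By~\eqref{eq:divide}, $\E\xi_\tau^2\asymp\E|X|^2$. The matrices $V$ and $U^\circ$ are independent and centered, and $|G_0-I|^2/\tau^2\lesssim d^2/\tau$. Therefore
\[
\E|X|^2=\alpha^2\Big(\Big|E-\frac{G_0-I}\tau\Big|^2+\E|V|^2+\E|U^\circ|^2\Big)\asymp\alpha^2\Big(D+\frac{d^2}R+\frac{d^2}\tau\Big)=s(\tau).
\]

\emph{The drift.} Let $\widetilde C=(1-\alpha)C+\alpha M$, so that $C_+=\widetilde C+\alpha V$. All matrices in the convex hull of $I,M,C,C_+$ satisfy $\gamma(\cdot)\le\gamma$. By~\eqref{eq:hess},
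\[
\varphi(\widetilde C)-\varphi(C_+)=\eta'+O(\gamma^3\alpha^2|V|^2),\qquad\eta'=-\alpha\ip{\nabla\varphi(\widetilde C)}V.
\]
Since $\alpha/R\le1/\tau$, the remainder is $O(\alpha d^2/\tau)$ in $L^2$. The matrix $V$ is independent of $\widetilde C$, so $\E\eta'=0$. From~\eqref{eq:S} and $\widetilde C-I=(1-\alpha)U+\alpha E$ we get
\[
\E\eta'^2\lesssim\frac{\alpha^2}R\,\E|\nabla\varphi(\widetilde C)|^2\lesssim\frac\alpha\tau\Big(\alpha^2D+\frac{d^2}\tau\Big)\le\frac{s(\tau)}\tau.
\]

Next, $\varphi(C)-\varphi(\widetilde C)=h(C)$, where $h(N)=\varphi(N)-\varphi((1-\alpha)N+\alpha M)$. We have
\[
h(I)=-\varphi(I+\alpha E),\qquad\nabla h(I)=-(1-\alpha)\nabla\varphi(I+\alpha E).
\]
Thus $|\nabla h(I)|\lesssim\alpha\sqrt D$ and $\|\nabla h(I)\|\lesssim\alpha$, and~\eqref{eq:phi} gives $-h(I)\asymp\alpha^2D$. For $N$ between $I$ and $C$, \eqref{eq:hess} gives
\[
\nabla^2h(N)[U,U]=\big(\nabla^2\varphi(N)-(1-\alpha)^2\nabla^2\varphi(N+\alpha(M-N))\big)[U,U]=O(\alpha\gamma^5|U|^2).
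\]
By Taylor's formula, with $\eta''=\ip{\nabla h(I)}{U^\circ}$,
\[
h(C)=-\varphi(I+\alpha E)+\eta''+\tau^{-1}\ip{\nabla h(I)}{G_0-I}+O(\alpha\gamma^5|U|^2).
\]
Here $\E\eta''=0$ and $\E\eta''^2\lesssim\alpha^2D/\tau$. The last two terms are $O(\alpha d^2/\tau)$ in $L^2$, because $|G_0-I|_*\lesssim d^2$. Set $\eta_\tau=\eta'+\eta''$.

\emph{The Student correction.} First change $v_+$ to $v$, and then change $\tau+R+1$ to $\tau+1$. By~\eqref{eq:F}, the last bracket of~\eqref{eq:step} is at most a constant times
\[
\frac{(d+v+v_+)\,|v-v_+|}\tau+\frac{\alpha(d+v)^2}\tau.
\]
We have $\|v\|_p+\|v_+\|_p\lesssim d$. Given $\mathcal F_{\tau-1}$, the $L^p$ norm of $v-v_+=z^\top Yz$ is $O(|Y|_*)$. Since $M+V$ and $C$ are positive semidefinite,
\[
|Y|_*\le\gamma^2|X|_*\le\alpha\gamma^2\big(\tr(M+V)+\tr C\big),
\]
which is $O(\alpha d)$ in $L^p$. The bracket is thus $O(\alpha d^2/\tau)$ in $L^2$. Let $\rho_\tau$ be the sum of this bracket and the remainders above.
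\end{proof}

\begin{corollary}\label{cor:tail}
For $t\ge n_0d$,
\[
|\E e_t|\lesssim b(t),\qquad\E e_t\ge c\,b(t)-c'b^0(t),\qquad\Var e_t\lesssim b(t)+b(t)^2.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:lower}, $e_t=-\sum_{\tau>t}\Delta_\tau$ almost surely. Comparison with integrals gives
\[
\sum_{\tau>t}\alpha_\tau^2\asymp\frac{R^2}{R+t},\qquad
\sum_{\tau>t}\frac{\alpha_\tau}\tau=\sum_{k=1}^R\frac1{t+k}\asymp\log\Big(1+\frac Rt\Big),\qquad
\sum_{\tau>t}\frac{\alpha_\tau}{\sqrt\tau}\lesssim\frac R{\sqrt{R+t}}.
\]
Also $\sum_{\tau>t}\sqrt{\alpha_\tau}/\tau$ is $O(\sqrt{R/t})$ if $R\le t$, and $O(\log(1+R/t))$ if $R>t$. By Lemma~\ref{lem:step} and the orthogonality of the $\xi_\tau$,
\[
\Big\|\sum_{\tau>t}\xi_\tau\Big\|_2^2\lesssim b(t),\qquad\sum_{\tau>t}\|\eta_\tau\|_2\lesssim\sqrt{b(t)}+b(t),\qquad\sum_{\tau>t}\|\rho_\tau\|_2\lesssim b^0(t).
\]
The series therefore converges in $L^2$. Its deterministic part contributes $\sum_{\tau>t}\varphi(I+\alpha_\tau E)\asymp R^2D/(R+t)$ to $e_t$, and $\xi_\tau,\eta_\tau$ are centered. The three claims follow.
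\end{proof}

\section{Proofs of Theorems~\ref{th:rate} and~\ref{th:opt}}\label{sec:proofs}

We restore the agent index and continue to omit $\theta$. Since $W_kW_l=W_{k+l}$ and $w_k\le2$, we have $w_k\le2\cdot2^{-\lfloor k/T\rfloor}$. Hence
\begin{equation}\label{eq:mix}
\sum_{k\ge0}w_k\le4T,\qquad\sum_{k\ge l}w_k\le8T\,2^{-l/T}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:rate}}

Taking logarithms in~\eqref{eq:rule} and iterating gives
\[
\log\mu_{it}-\log\mu_\infty=\bar e+y_i,\qquad\bar e=\frac1m\sum_je_{jt},\qquad y_i=\sum_j\sum_{k=0}^{t-1}[W_k]_{ij}\Delta_{j,t-k}.
\]
By Lemma~\ref{lem:lower}, $e_{jt}\to0$ and $\Delta_{jt}\to0$ almost surely. With~\eqref{eq:mix}, this proves almost sure convergence.

Let $t\ge t_0$, and write $B,B^0,H,\Err,s_j,b_j$ for the values at time $t$. Since $\sum_iy_i=0$, the triangle inequality gives
\begin{equation}\label{eq:split}
\Err\asymp\|\bar e\|_2+\mathcal Y,\qquad\mathcal Y=\frac1m\sum_i\|y_i\|_2.
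\end{equation}

\emph{The common error.} The $e_{jt}$ are independent, and $m^{-2}\sum_jb_j^2\le B^2$. Corollary~\ref{cor:tail} and Lemma~\ref{lem:lower}(b) therefore give
\begin{equation}\label{eq:common}
\|\bar e\|_2\lesssim B+\sqrt{B/m},\qquad B\lesssim|\E\bar e|+B^0,\qquad\sqrt{B/m}\lesssim\|\bar e\|_2+B.
\end{equation}

\emph{The disagreement.} We show that
\begin{equation}\label{eq:dis}
\mathcal Y\lesssim H+B,\qquad H\lesssim\mathcal Y+B.
\end{equation}
Let $l=\lfloor\delta t\rfloor$, where $\delta\in(0,1/2)$ will be chosen depending only on $K$. We take $c_0$ large after $\delta$ is chosen. Then $t\ge t_0$ implies $t\ge\max(d,T)$, $t/2>n_0d$, and $8T2^{-l/T}\le t^{-5}$.

Let $\beta$ be the fraction of agents with $R_j\ge1$; then $\beta\le2tB$. By the first bound of Lemma~\ref{lem:step} and~\eqref{eq:mix}, the terms of $y_i$ with $k\ge l$ have $L^2$ norm $O(t^{-5}d^4\beta)=O(B)$ on average over $i$. Put
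\[
H_i=\Big(\sum_j\sum_{k<l}[W_k]_{ij}^2\,s_j\Big)^{1/2}.
\]
Since $s_j\lesssim d$, and $s_j=0$ when $R_j=0$, we likewise have
\[
0\le H-\frac1m\sum_iH_i\le\frac1m\sum_{i,j}\sum_{k\ge l}|[W_k]_{ij}|\sqrt{s_j}\lesssim B.
\]

For $k<l$ we have $s_j(t-k)\asymp s_j$, and we expand $\Delta_{j,t-k}$ by Lemma~\ref{lem:step}. The deterministic term and $\rho_{j,t-k}$ are $O(s_j)$ in $L^2$, and $ts_j\le b_j$. Their contribution to $\|y_i\|_2$, averaged over $i$, is thus $O(TB/t)=O(B)$.

The variables $\xi_{j\tau}$ are orthogonal across both $j$ and $\tau$, so
\[
\Big\|\sum_j\sum_{k<l}[W_k]_{ij}\,\xi_{j,t-k}\Big\|_2\asymp H_i.
\]
The variables $\eta_{j\tau}$ are centered and independent across $j$. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_j\sum_{k<l}[W_k]_{ij}\,\eta_{j,t-k}\Big\|_2^2\lesssim\sum_j\frac{s_j}t\Big(\sum_{k<l}|[W_k]_{ij}|\Big)^2\le\delta H_i^2.
\]
The constants in the last two displays do not depend on $\delta$. For small enough $\delta$, the sum of the $\xi$ and $\eta$ parts therefore has $L^2$ norm $\asymp H_i$. This proves~\eqref{eq:dis}.

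\emph{Conclusion.} Relations~\eqref{eq:split}--\eqref{eq:dis} give $\Err\lesssim\Phi\lesssim\Err+B^0$, which is (a). For $\theta=\theta^*$, all $D_j$ vanish, and Lemma~\ref{lem:lower}(a) gives $B^0\lesssim|\E\bar e|\le\Err$. If instead $B\ge c_0B^0$ with $c_0$ large, the term $B^0\le\Phi/c_0$ can be absorbed on the left. This proves (b). Under the hypothesis of (c), concavity of the logarithm gives $B^0_\theta\le KB^0_{\theta^*}\lesssim\Err_{\theta^*}$ for every $\theta$, so (c) follows from (a). \qed

\subsection{Proof of Theorem~\ref{th:opt}}

\emph{Part (a).} Let $t^{(n+1)}\le t<t^{(n+2)}$, so that $t^{(n)}>t/4$. Write $L_j^{(q)}=\log\widehat\Lambda_j(t^{(q)})$, with $L_j^{(-1)}=0$, and put $k_q=t^{(n+1)}-1-t^{(q)}$. Iterating the recursion gives
\[
\log\widehat\mu_{it}=\frac1m\sum_jL_j^{(n)}+\sum_j\sum_{q=0}^n[W_{k_q}]_{ij}\big(L_j^{(q)}-L_j^{(q-1)}\big).
\]
By Lemma~\ref{lem:unbiased} and independence, the first term has mean $\log\mu_\infty$ and variance $O(\sigma(t)^2)$. In the second term $k_q\ge t/4-1$, so $|[W_{k_q}]_{ij}|\le8\cdot2^{-t/(4T)}$. Summing the bound of Lemma~\ref{lem:unbiased} over the geometric sequence $t^{(q)}$ gives
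\[
\sum_{q\ge0}\big\|L_j^{(q)}-L_j^{(q-1)}\big\|_{2|\br}\lesssim|\log\widetilde\Lambda_j|+|S_j|+R_j.
\]
This proves the estimate. The reported belief is constant between consecutive times $t^{(n)}$, and its squared errors are summable over $n$. Almost sure convergence follows.

\emph{Part (b).} We again make each $P_{j\theta^*}$ standard Gaussian, so that $[S_j]_{00}=0$. If $\N_{M'}$ satisfies $\varphi(M')\le d/t\le1$, then $\gamma(M')\lesssim1$ and $|M'-I|^2\lesssim d/t$. Under this law, $S_j$ becomes
\[
M'^{-1/2}\big(S_j-R_j(M'-I)\big)M'^{-1/2}.
\]
Hence $|S_j|^2/t+d^2R_j^2/t^2$ changes by at most a constant factor. This proves the last assertion of (b).

For a symmetric matrix $X=\left(\begin{smallmatrix}0&a^\top\\a&X_1\end{smallmatrix}\right)$ with $\|X\|\le1/2$, let $P_X$ be the Gaussian law with density
\[
\N_I(x)\exp\big(-\tfrac12\ip X{z(x)z(x)^\top-I}-\kappa(X)\big),
\]
where
\[
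\kappa(X)=\tfrac12\big(\tr X_1-\log\det(I+X_1)+a^\top(I+X_1)^{-1}a\big).
\]
Then $D_{KL}(\N_I\|P_X)=\kappa(X)$ and $|X|^2/6\le\kappa(X)\le|X|^2/2$. Replacing the signal laws by $(P_{X_j})_j$ lowers $\log\mu_\infty$ by
\begin{equation}\label{eq:shift}
\frac1m\sum_j\Big(\tfrac12\ip{X_j}{S_j}+R_j\kappa(X_j)\Big).
\end{equation}

We use the usual reduction to testing. Suppose that a random tuple in $\mathcal U_t$ makes~\eqref{eq:shift} at least $2\Delta>0$ with probability at least $3/4$. Suppose also that the resulting mixture law of the signals is within total variation $1/2$ of the original law. Let $\varrho$ be the supremum in (b), and test whether $f$ lies more than $\Delta$ below the original value of $\log\mu_\infty$. By Chebyshev's inequality, the two error probabilities sum to at most $1/4+2\varrho^2/\Delta^2$. This sum is at least $1/2$, so $\varrho\ge\Delta/\sqrt8$.

Put $\sigma_1^2=\sum_j|S_j|^2/t$, $\bar R=(\sum_jR_j^2)^{1/2}$, and $\sigma_2=d\bar R/t$, so that $m\sigma(t)\asymp\sigma_1+\sigma_2$. We may assume $\bar R>0$.

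If $\sigma_1>0$, first take $X_j=S_j/(2t\sigma_1)$. Then $\sum_j|X_j|^2=1/(4t)$. The tuple lies in $\mathcal U_t$, and the divergence between the laws of all signals is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The shift~\eqref{eq:shift} is at least $\sigma_1/(4m)$. Hence $\varrho\gtrsim\sigma_1/m$.

Next, fix a small absolute constant $c_2\le1/16$. The bound just proved suffices unless $\sigma_1\le\sqrt{c_2}\,\sigma_2/12$, which we now assume. Take
\[
X_j=\epsilon_jh_j\,\mathrm{diag}(0,u_ju_j^\top),\qquad h_j^2=c_2\frac dt\frac{R_j}{\bar R},
\]
where the signs $\epsilon_j$ and the vectors $u_j\in\{\pm d^{-1/2}\}^d$ are independent and uniform. This tuple lies in $\mathcal U_t$, and $\sum_jR_j\kappa(X_j)\ge c_2\sigma_2/6$. The sum $\sum_j\ip{X_j}{S_j}$ is centered, with variance at most $\sum_jh_j^2|S_j|^2/d\le c_2\sigma_1^2$. With probability at least $3/4$, the shift~\eqref{eq:shift} is therefore at least $c_2\sigma_2/(12m)$.

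It remains to bound the total variation. Consider one agent, drop its index, and let $(\tilde\epsilon,\tilde u)$ be an independent copy of $(\epsilon,u)$. A Gaussian integral shows that the second moment of the mixture likelihood ratio of its $t$ signals is
\[
\E(1-y)^{-t/2},\qquad y=\frac{\epsilon h}{1+\epsilon h}\cdot\frac{\tilde\epsilon h}{1+\tilde\epsilon h}\,(u^\top\tilde u)^2.
\]
Here $\E y=h^4/(d(1-h^2)^2)$ and $|y|\le4h^2(u^\top\tilde u)^2\le1/4$. Taylor's formula gives
\[
(1-y)^{-t/2}\le1+ty/2+O\big(t^2y^2e^{t|y|}\big).
\]
The variable $\sqrt d\,u^\top\tilde u$ is a normalized sum of independent signs, so it is sub-Gaussian with variance proxy one. Since $th^2/d\le1/16$ and $t\ge d$, the second moment is at most $1+O((th^2/d)^2)$.

Finally, $\sum_j(th_j^2/d)^2=c_2^2$. The product of the second moments over all agents is thus at most $\exp(O(c_2^2))\le2$ for small $c_2$. The $\chi^2$ divergence is then at most one, and the total variation is at most $1/2$. Hence $\varrho\gtrsim\sigma_2/m$. \qed

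\section{Convergence Times}\label{sec:time}

Suppose that $R_{j\theta}=R\ge1$ for all $j$ and $\theta$, and put
\[
\bar D=\max_\theta\frac1m\sum_jD_{j\theta},\qquad\mathcal Q=d^2R+R^2\bar D.
\]
Let $t_\varepsilon$ be the first time $t\ge t_0$ from which $\max_\theta\Err_\theta$ stays at most $\varepsilon$. Define $\widehat t_\varepsilon$ in the same way for the corrected rule, among the times $t\ge4d+16$.

\begin{corollary}\label{cor:time}
Let Assumptions~\ref{as:graph} and~\ref{as:K} hold. For $0<\varepsilon\le c$,
\begin{gather*}
\frac{\mathcal Q}\varepsilon+\frac{\mathcal Q}{m\varepsilon^2}\lesssim t_\varepsilon\lesssim t_0+\frac{\mathcal Q+\sqrt{T\mathcal Q}}\varepsilon+\frac{\mathcal Q}{m\varepsilon^2},\\
\widehat t_\varepsilon\lesssim d+T\log\frac{2mdR}\varepsilon+\frac{dR}{\varepsilon\sqrt m}+\frac{\mathcal Q}{m\varepsilon^2}.
\end{gather*}
\end{corollary}

\begin{proof}
We have $B_\theta(t)\le\mathcal Q/t$ and $\sum_ig_{ij}\le\sum_kw_k\le4T$. Jensen's inequality and $ts_j\le b_j$ give $H_\theta(t)^2\le4TB_\theta(t)/t$. The upper bound on $t_\varepsilon$ now follows from Theorem~\ref{th:rate}(a).

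At $t=t_\varepsilon$, Theorem~\ref{th:rate}(c) gives $\max_\theta\Phi_\theta(t)\lesssim\varepsilon$. For small $\varepsilon$ this forces $t>R$, and then $\max_\theta B_\theta(t)\asymp\mathcal Q/t$. The lower bound follows.

For the corrected rule, \eqref{eq:S} gives $\E\sigma_\theta(t)^2\lesssim\mathcal Q/(mt)+d^2R^2/(mt^2)$ and $\||S_{j\theta}|\|_2\lesssim dR$. Write $\log\widetilde\Lambda=\sum_{\tau\le n_0d}\Delta_\tau-e_{n_0d}$. Lemma~\ref{lem:step} and Corollary~\ref{cor:tail} then give $\|\log\widetilde\Lambda_{j\theta}\|_2\lesssim d^5R$. Averaging Theorem~\ref{th:opt}(a) over the evidence proves the last bound.
\end{proof}

Consider the scalar model of~\cite{HUKJ}, with $\bar D\asymp1$ and a small fixed $\varepsilon$. Then $\mathcal Q\asymp R^2$, so rule~\eqref{eq:rule} needs at least order $R^2$ steps on every network. This agrees with the dependence on $R$ and $m$ seen in the simulations of~\cite{HUKJ}. On an expander, where $T\lesssim\log m$, the choice $m=R^2$ gives
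\[
t_\varepsilon\asymp R^2,\qquad\widehat t_\varepsilon\lesssim\log^2R\qquad(R\ge2).
\]
In dimension $d$, rule~\eqref{eq:rule} needs at least order $d^2R$ steps for any $\bar D$. On a sufficiently large expander, the corrected rule needs $O(d+\log m\,\log(2mdR))$ steps.

\section{Conclusion and Future Work}\label{sec:con}

We have turned the convergence theorem for Gaussian uncertain models into matching finite-time upper and lower bounds, with explicit dependence on the evidence, the dimension, and the network. The bias of the predictive ratio prevents large networks from converging faster. An unbiased ratio, injected at doubling times, has the same limit and reaches the centralized local minimax rate.

The results are for Gaussian signals on a fixed graph. For an individual false hypothesis with $B_\theta<c_0B^0_\theta$, our lower bound keeps the additive term $B^0_\theta$; removing it would require a finer expansion of the bias. It would also be useful to obtain similar uniform bounds for the other families of~\cite{HUKJ-gen} and for the time-varying graphs of~\cite{UHKJ}.

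\end{document}
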